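# Brezis pseudomonotonicity along paths: existence for quasi equilibrium problems, and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a single-valued, bounded and demicontinuous operator on a weakly compact convex subset of a real Banach space. We consider the quasi variational inequalities with weakly Mosco continuous constraints that couple $T$ with five additional real unknowns. We prove that all of them are solvable if and only if every continuous path carries at least one sequence along which the implication defining Brezis pseudomonotonicity holds. This condition is strictly weaker than Brezis pseudomonotonicity. Its sufficiency is proved for quasi equilibrium problems with bifunctions that are continuous in the first variable, and convex and uniformly Lipschitz in the second. For bounded linear operators, and for scalar operators in divergence form with continuous coefficients and standard growth, no additional unknown is needed: solvability for all data is equivalent, respectively, to Brezis pseudomonotonicity and to monotonicity in the gradient. We also give a negative answer to a question of Bianchi, Kassay and Pini on representative bifunctions.

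**Key words**: quasi equilibrium problem; quasi variational inequality; Brezis pseudomonotonicity; Mosco continuity; necessary and sufficient conditions.

**MSC**: Primary: 49J40 Secondary: 47H05; 49J53

## 1 Introduction

Let $C$ be a convex subset of a real Banach space $X$. For a bifunction $f:C\times C\to\mathbb R$ and a map $\Phi:C\rightrightarrows C$, the quasi equilibrium problem $QEP(f,\Phi)$ asks for a point $\overline x\in\Phi(\overline x)$ with

$$f(\overline x,y)\ge 0,\quad\forall y\in\Phi(\overline x).$$

The choice $\Phi\equiv C$ gives the equilibrium problem $EP(f)$. The choice $f(x,y)=\langle Tx,y-x\rangle$, with $T:C\to X^*$, gives the quasi variational inequality $QVI(T,\Phi)$.

When $C$ is only weakly compact, continuity does not suffice for existence. The standard additional assumption is the pseudomonotonicity of Brezis [4] (B-pseudomonotonicity, for short); see also Brezis, Nirenberg and Stampacchia [5]. Kanzow and Steck [12] proved by penalization that $QVI(T,\Phi)$ is solvable if $T$ is bounded and B-pseudomonotone and $\Phi$ is weakly Mosco continuous. Bianchi, Kassay and Pini [2] treated B-pseudomonotone bifunctions, weakly lower semicontinuous maps admitting a suitable penalty, and set-valued operators of type $S_+$. On norm compact sets, lower semicontinuous constraints were studied through continuous selections by Castellani and Giuli [8], [9].

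These results raise the question of which operators admit such an existence theory at all. The closest answer known to us is due to Ernst and Théra [11]: a *linear* operator in a Hilbert space is B-pseudomonotone if and only if its variational inequalities on bounded closed convex sets are all solvable. For nonlinear operators this equivalence fails, since the variational inequalities of the gradient of a weakly lower semicontinuous function are solved by minimization.

We answer the question for nonlinear operators by letting the constraint move. B-pseudomonotonicity requires a certain implication along *every* weakly convergent sequence. We call $T$ *pathwise B-pseudomonotone* if every continuous path in $C$ carries *one* sequence, with times tending to infinity, along which the implication holds. Our main result, Theorem 3, concerns single-valued, bounded and demicontinuous operators on a weakly compact convex set. It shows that pathwise B-pseudomonotonicity is necessary and sufficient for the solvability of all the quasi variational inequalities with weakly Mosco continuous constraints that couple $T$ with five real unknowns. The same condition characterizes the solvability of a much larger class of coupled quasi equilibrium problems. Neither reflexivity nor separability is assumed.

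The gap between paths and sequences appears in simple cases. On the ball of radius $R$ of $\ell^2$, the operator $Tx=(x_i-x_i^3)_i$ is B-pseudomonotone exactly when $R\le1$. Its quasi variational inequalities with weakly Mosco continuous constraints and arbitrary right-hand side are all solvable exactly when $R\le\sqrt2$.

The plan is the following. Section 2 introduces the pathwise condition and settles a question left open in [2]. Section 3 contains the existence theorem, and Section 4 its converse. In Section 5 we remove the additional unknowns for some classes of operators.

## 2 Preliminaries on B-pseudomonotonicity along paths

Throughout, $C$ is a nonempty, convex and weakly compact subset of a real Banach space $X$, and $I=[0,1]$. Topological terms refer to the norm unless they are qualified as weak. By the Eberlein–Šmulian theorem, $C$ is weakly sequentially compact and its weakly sequentially closed subsets are weakly closed. If $C$ is separable, its weak topology is metrizable.

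We will need two results of Michael.

**Theorem 1.** (see [14])

i. If $K$ is a compact Hausdorff space and $\Phi:K\rightrightarrows X$ is lower semicontinuous with nonempty closed convex values, then a continuous selection of $\Phi$ passes through every point of its graph.

ii. Let $a\le b$ be real functions on a metrizable space, with $a$ upper and $b$ lower semicontinuous. Then there is a continuous $\tau$ such that $a\le\tau\le b$, and $a<\tau<b$ wherever $a<b$.

**Definition 1.** A map $\Phi:C\rightrightarrows C$ with nonempty closed convex values is *weakly lower semicontinuous* if $d(y,\Phi(x_n))\to0$ whenever $x_n\rightharpoonup x$ and $y\in\Phi(x)$. Such a map is *admissible* if its set of fixed points is weakly closed, and *weakly Mosco continuous* if its graph is weakly sequentially closed.

Weakly Mosco continuous maps are admissible, and so are the maps in Theorem 3 of [2].

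**Definition 2.** A bifunction $f:C\times C\to\mathbb R$ is *regular* if, for all $x,y\in C$:

i. $f(x,x)=0$;

ii. $f(x,\cdot)$ is convex and Lipschitz, with a constant independent of $x$;

iii. $f(\cdot,y)$ is upper semicontinuous.

A regular bifunction is bounded and jointly upper semicontinuous. The representative bifunction of an operator $T:C\rightrightarrows X^*$ is

$$G_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle .$$

We call $T$ *bounded* if $T(C)$ is bounded. If $T$ is single-valued, bounded and *demicontinuous* (norm-to-weak\* continuous), then $G_T$ is regular and continuous.

**Definition 3.** A sequence $\{x_n\}\subset C$ is a *B-sequence* for $f$ if it converges weakly to some $x$ and

$$\liminf_n f(x_n,x)\ge0\quad\Longrightarrow\quad \limsup_n f(x_n,y)\le f(x,y)\quad\forall y\in C.$$

The bifunction $f$ is *B-pseudomonotone* if every weakly convergent sequence in $C$ is a B-sequence. It is *pathwise B-pseudomonotone* if for every *path*, i.e. every continuous $\gamma:[0,\infty)\to C$, there are $t_n\to\infty$ such that $\{\gamma(t_n)\}$ is a B-sequence. A single-valued operator $T$ has one of these properties if $G_T$ has it.

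A path is *polygonal* if it is piecewise affine, with finitely many pieces on each compact interval.

**Remark 1.** Let $D$ be a nonempty, convex and weakly compact subset of another Banach space. We regard a bifunction on $C$ also as a bifunction on $C\times D$ that ignores the second components. This preserves pathwise B-pseudomonotonicity. Indeed, every B-sequence has a subsequence all of whose subsequences are B-sequences, so we may also make the components in $D$ converge weakly.

B-pseudomonotonicity implies its pathwise version. The converse is false.

**Example 1.** Let $C$ be the closed ball of radius $R$ in $\ell^2$, and $Tx=(x_i-x_i^3)_i$. Since $T$ is weakly sequentially continuous, $x^n\rightharpoonup x$ is a B-sequence as soon as $\liminf_n\langle Tx^n,x^n\rangle\ge\langle Tx,x\rangle$. By Fatou's lemma, this holds if $|x_i^n|\le1$ for all $n$ and all $i$ outside a fixed finite set. Thus $T$ is B-pseudomonotone for $R\le1$. For $R>1$ it is not, as the sequence $\{Re_n\}$ shows.

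Let $R\le\sqrt2$, and let $\gamma$ be a path. Either $\|\gamma(t_n)\|_\infty\le1$ for some $t_n\to\infty$, or for all large $t$ exactly one coordinate of $\gamma(t)$ has modulus greater than $1$. In the second case the index of this coordinate is eventually constant, by continuity. In both cases $\gamma$ carries a B-sequence.

If $R>\sqrt2$, the path formed by the arcs $R(\cos\vartheta\,e_n+\sin\vartheta\,e_{n+1})$, $0\le\vartheta\le\pi/2$, converges weakly to $0$. Along it $\langle Tx,x\rangle\le R^2-R^4/2<0$, so it carries no B-sequence. Hence $T$ is pathwise B-pseudomonotone if and only if $R\le\sqrt2$.

We turn to set-valued operators. Recall that $S:C\rightrightarrows X^*$ is *B-pseudomonotone* if, whenever $x_n\rightharpoonup x$, $x_n^*\in S(x_n)$ and $\liminf_n\langle x_n^*,x-x_n\rangle\ge0$, for each $y\in C$ there is $x^*\in S(x)$ with $\langle x^*,y-x\rangle\ge\limsup_n\langle x_n^*,y-x_n\rangle$. It is asked in [2, Section 5] whether $G_S$ must then be B-pseudomonotone. This fails even for subdifferentials.

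**Example 2.** On $\ell^2\times\mathbb R$, let $S$ be the subdifferential of $(u,s)\mapsto\max\{0,\|u\|+s-1\}$. It is bounded, maximal monotone and everywhere defined, hence B-pseudomonotone (see [7]). Let $C$ be the closed ball of radius $2$, $x_n=(e_n,0)\rightharpoonup0$ and $y=(0,2)$. Then $S(0)=\{0\}$ and $S(x_n)=\{\lambda(e_n,1):\lambda\in I\}$. Therefore

$$G_S(x_n,0)=0,\qquad G_S(x_n,y)=1>0=G_S(0,y).$$

To include such operators we use a variant of the condition in [5]:

**(B)** if $x_n\rightharpoonup x$ in $C$, $y\in C$, $a\in\mathbb R$ and $\liminf_n g(x_n,x+\lambda(y-x))\ge\lambda a$ for every $\lambda\in I$, then $g(x,y)\ge a$.

Taking $y=x$ and passing to subsequences, we see that a regular bifunction with property **(B)** satisfies

$$\limsup_n g(x_n,x)\le0\quad\text{whenever }x_n\rightharpoonup x.\tag{1}$$

**Proposition 1.** The bifunction $g$ is regular and satisfies **(B)** in each of the following cases:

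i. $g$ is B-pseudomonotone and satisfies i. and ii. of Definition 2;

ii. $g=G_S$, where $S$ is bounded and B-pseudomonotone, with nonempty convex values.

*Proof.* i. If $x_n\to x$, then $g(x_n,x)\to0$, so B-pseudomonotonicity gives upper semicontinuity. For **(B)**, use $\lambda=0$ and $\lambda=1$.

ii. Properties i. and ii. of Definition 2 are clear. If $x_n\to x$, take $x_n^*\in S(x_n)$ with $\langle x_n^*,y-x_n\rangle\ge G_S(x_n,y)-1/n$. Since $\langle x_n^*,x-x_n\rangle\to0$, we get $\limsup_nG_S(x_n,y)\le G_S(x,y)$.

Now let $x_n,x,y,a$ be as in **(B)**. The functions $\lambda\mapsto G_S(x_n,x+\lambda(y-x))-\lambda a$ are equi-Lipschitz, so they exceed $-\varepsilon_n$ on $I$ for some positive $\varepsilon_n\to0$. By separation in $\mathbb R^2$, the convex set

$$\{(\langle x^*,x-x_n\rangle,\ \langle x^*,y-x_n\rangle-a):x^*\in S(x_n)\}$$

must meet the quadrant $(-\varepsilon_n,\infty)^2$. Applying the B-pseudomonotonicity of $S$ to the corresponding $x_n^*$ gives $G_S(x,y)\ge a$. □

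The analogue of ii. for the condition of [5] is proved in [1].

## 3 Existence results for quasi equilibrium problems

The idea is to arrange approximate solutions along a path, in the spirit of Eaves' homotopies [10]. The next statement is a half-line form of Browder's continuation theorem [6], and the fixed point argument in its proof is that of Solan and Solan [15]. We pass to a neighbourhood because a continuum of solutions need not contain any arc (see [16]).

**Proposition 2.** Let $H:[0,\infty)\times C\to C$ be continuous, with $H([0,n]\times C)$ relatively compact for every $n$. Let $U$ be a relatively open subset of $[0,\infty)\times C$ containing $\Sigma=\{(t,x):H(t,x)=x\}$. Then $U$ contains a path whose first component tends to $\infty$.

*Proof.* Cover each compact set $\Sigma\cap([n,n+1]\times C)$ by finitely many relatively open balls, centred in that set, of radius at most $1$ and contained in $U$. Every strip $[0,N]\times C$ meets only finitely many of these balls. Call two balls adjacent if they intersect, and let $\mathcal B$ be the family of balls that can be reached from a ball meeting $\{0\}\times C$.

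If $\mathcal B$ is infinite, König's lemma gives an infinite chain of distinct, consecutively adjacent balls. A polygonal path running through them has the required property.

Suppose that $\mathcal B$ is finite. The sets $\Sigma_0=\Sigma\cap\bigcup\mathcal B$ and $\Sigma_1=\Sigma\setminus\Sigma_0$ are both open in $\Sigma$, hence closed. Take a continuous function $\theta$ equal to $1$ on $\Sigma_0$ and to $-1$ on $\Sigma_1$, and $N>0$ with $\Sigma_0\subset[0,N)\times C$. By Schauder's theorem, the map

$$(t,x)\mapsto\big(\min\{N,(t+\theta(t,x))^+\},\,H(t,x)\big)$$

has a fixed point in $[0,N]\times C$, which lies in $\Sigma$. If it lies in $\Sigma_0$, then $t=N$; if it lies in $\Sigma_1$, then $t=0$. Both are impossible. □

**Theorem 2.** Let $f,g:C\times C\to\mathbb R$ be regular bifunctions, and $\Phi:C\rightrightarrows C$. Suppose that

i. $f(\cdot,y)$ is continuous for every $y\in C$, and $f$ is pathwise B-pseudomonotone;

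ii. $g$ satisfies **(B)**;

iii. $\Phi$ is admissible.

Then $QEP(f+g,\Phi)$ is solvable.

*Proof.* Set $\varphi=f+g$ and $M=\sup|\varphi|$, and let $F$ be the set of fixed points of $\Phi$. Assume that there is no solution.

*Step 1: countably many selections.* By a selection we mean a weak-to-norm continuous selection of $\Phi$. Selections have compact range, and by Theorem 1 one passes through each point of the graph of $\Phi$. For a selection $\sigma$ and an integer $k\ge1$, the set

$$U(\sigma,k)=\{x\in C:\|\sigma(x)-x\|<1/k,\ \varphi(x,\sigma(x))<0\}$$

is open. If $x\in F$, then $\varphi(x,y)<0$ for some $y\in\Phi(x)$, and by convexity $y$ can be taken arbitrarily close to $x$. So, for fixed $k$, these sets together with $C\setminus F$ cover $C$. Let $\mathcal V_k$ be a locally finite open refinement of this cover. For each $V\in\mathcal V_k$ meeting $F$, fix a selection $\sigma_{V,k}$ with $V\subset U(\sigma_{V,k},k)$. Fix also any selection $\sigma_0$.

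Each point belongs to finitely many members of each $\mathcal V_k$. Hence countably many successive enlargements of a singleton produce a countable set $Q=\{q_i\}_{i\ge1}\subset C$ that is stable under rational convex combinations, under $\sigma_0$, and under every $\sigma_{V,k}$ with $V\cap Q\ne\emptyset$. Let $\sigma_1,\sigma_2,\dots$ list the rational convex combinations of these selections, and put

$$C_0=\overline Q,\qquad F_0=F\cap C_0,\qquad\Phi_0(x)=\overline{\{\sigma_j(x):j\ge1\}}.$$

The set $C_0$ is closed and convex, and $\Phi_0(x)$ is a convex subset of $C_0$ for $x\in C_0$. An open set meeting $C_0$ meets $Q$. Consequently, for every $x\in F_0$,

$$x\in\Phi_0(x),\quad\text{and}\quad\varphi(x,y)<0\ \text{ for some }y\in\Phi_0(x).\tag{2}$$

*Step 2: a path of approximate solutions.* On $C_0$ consider the upper semicontinuous functions $\psi_j(x)=\varphi(x,\sigma_j(x))$ and the continuous metric

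$$\delta(x,x')=\|x-x'\|+\sum_i2^{-i}|f(x,q_i)-f(x',q_i)|.\tag{3}$$

Let $W_0=C_0$ and, for $n\ge1$,

$$Z_n=\{x\in F_0:\psi_1(x),\dots,\psi_n(x)\ge0\},$$

$$W_n=\{x\in C_0:\delta(x,x')<1/n\text{ for some }x'\in Z_n\}.$$

The sets $W_n$ are open in $C_0$ and decreasing. We claim that some path in $C_0$ lies eventually in each $W_n$.

Choose continuous $\alpha_j:C_0\to I$, positive exactly where $\psi_j<0$. The function $\beta_n=\sum_{j=1}^n\alpha_j\max\{-\psi_j,0\}$ is lower semicontinuous, and positive on $F_0\setminus Z_n$. The set $K_n=\overline{\rm conv}\bigcup_{j=0}^n\sigma_j(C_0)$ is compact. Hence there are $m_n>0$ such that

$$m_n\beta_n>M\quad\text{on }(K_{n+1}\cap F_0)\setminus W_n.\tag{4}$$

For $j\ge1$ choose a continuous $\mu_j:[0,\infty)\to[0,\infty)$ vanishing on $[0,j-1]$, with $\mu_j\ge m_n$ on $[n,n+1]$ for all $n\ge j$. Define $H:[0,\infty)\times C_0\to C_0$ by

$$H(t,x)=\frac{\sigma_0(x)+\sum_{j\ge1}\mu_j(t)\alpha_j(x)\sigma_j(x)}{1+\sum_{j\ge1}\mu_j(t)\alpha_j(x)}.$$

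For $t\le n+1$ we have $H(t,x)\in K_{n+1}\cap\Phi(x)$. Suppose that $H(t,x)=x$ with $t\in[n,n+1]$ and $n\ge1$. Then $x\in K_{n+1}\cap F_0$, and the convexity of $\varphi(x,\cdot)$ gives

$$0\le\varphi(x,\sigma_0(x))+\sum_{j\ge1}\mu_j(t)\alpha_j(x)\psi_j(x)\le M-m_n\beta_n(x).$$

By (4), $x\in W_n$. The claim follows from Proposition 2 on $C_0$, with $U=\bigcup_{n\ge0}[0,n+1)\times W_n$.

*Step 3: passage to the limit.* By i., this path carries a B-sequence $p_n\rightharpoonup x$ for $f$, with times tending to infinity. For large $n$ there are $x_n\in Z_{k_n}$, with $k_n\to\infty$ and $\delta(p_n,x_n)\to0$. Thus $x_n\rightharpoonup x\in F_0$. Moreover $f(x_n,y)-f(p_n,y)\to0$ for $y\in Q$ and, by the Lipschitz property, for all $y\in C_0$.

For each $j$ we have $\sigma_j(x_n)\to\sigma_j(x)$, and $\psi_j(x_n)\ge0$ for large $n$. The Lipschitz property yields

$$\liminf_n\varphi(x_n,y)\ge0,\quad\forall y\in\Phi_0(x).\tag{5}$$

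Taking $y=x$ and using (1), we obtain $\liminf_nf(p_n,x)\ge0$. Since $\{p_n\}$ is a B-sequence, $\limsup_nf(x_n,y)\le f(x,y)$ for all $y\in C_0$.

Finally, let $y\in\Phi_0(x)$ and $y_\lambda=x+\lambda(y-x)\in\Phi_0(x)$, with $\lambda\in I$. By (5),

$$\liminf_ng(x_n,y_\lambda)\ge-f(x,y_\lambda)\ge-\lambda f(x,y).$$

Condition **(B)** gives $\varphi(x,y)\ge0$, contradicting (2). □

Taking $f=0$ and using Proposition 1, we obtain the following.

**Corollary 1.** Let $\Phi:C\rightrightarrows C$ be admissible. Then $QEP(g,\Phi)$ is solvable for every B-pseudomonotone $g$ satisfying i. and ii. of Definition 2. So is $QEP(G_S,\Phi)$, for every bounded B-pseudomonotone operator $S$ with nonempty convex values.

**Remark 2.** Thus the existence assertions in Theorems 3 and 5 of [2] do not require a penalty bifunction. In the latter, the $S_+$ and closedness assumptions on the operator can be replaced by B-pseudomonotonicity, in spite of Example 2.

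## 4 A necessary and sufficient condition

For $T:C\to X^*$ and $h\in\mathbb R^5$, let $(T,h)$ denote the operator $(x,\xi)\mapsto(Tx,h)$ on $C\times I^5$. We can now state the main result.

**Theorem 3.** Let $C$ be a nonempty, convex and weakly compact subset of a real Banach space $X$, and let $T:C\to X^*$ be bounded and demicontinuous. The following are equivalent:

i. $T$ is pathwise B-pseudomonotone;

ii. $QEP(G_T+g,\Phi)$ is solvable for every nonempty, convex and weakly compact subset $D$ of a Banach space, every regular $g$ on $C\times D$ satisfying **(B)**, and every admissible $\Phi$ on $C\times D$;

iii. $EP(G_T+g)$ is solvable for every regular $g$ on $C\times I^5$ that is weakly sequentially upper semicontinuous in the first variable;

iv. $QVI((T,h),\Phi)$ is solvable for every $h\in\mathbb R^5$ and every weakly Mosco continuous $\Phi$ on $C\times I^5$.

To prove necessity we will force every solution to lie on a given path, and then push it to the end of the path. One additional unknown is an epigraph variable and one is the time along the path. The other three record all the limits along the path, by means of the next statement.

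**Proposition 3.** Let $\mu_i:[0,1)\to\mathbb R$, $i\ge1$, be bounded and continuous. There is a continuous $\eta:[0,1)\to I^3$ such that each function $(\eta(s),s)\mapsto\mu_i(s)$ extends continuously to $I^4$.

*Proof.* After rescaling, $\mu=(\mu_i)$ is a continuous map into the Hilbert cube $\{\xi\in\ell^2:|\xi_i|\le2^{-i}\}$. By the Hahn–Mazurkiewicz theorem, there is a continuous map $c$ from $I$ onto this cube. For $u\in I^3$ put $A(u)=(1-u_3)c(u_1)+u_3c(u_2)$.

Choose $0=s_0<s_1<\dots\to1$ with $\operatorname{diam}\mu([s_n,s_{n+1}])\to0$, and $a_n\in I$ with $c(a_n)=\mu(s_n)$. On $[s_n,s_{n+1}]$ let $\eta$ run through the polygon with vertices

$$(a_n,a_n,0),\ (a_n,a_{n+1},0),\ (a_n,a_{n+1},1),\ (a_{n+1},a_{n+1},1),\ (a_{n+1},a_{n+1},0).$$

On this interval $A(\eta(s))$ stays in the segment $[\mu(s_n),\mu(s_{n+1})]$. Hence $\mu(s)-A(\eta(s))\to0$ as $s\to1$. The required extension is $(u,s)\mapsto A(u)+\mu(s)-A(\eta(s))$, with value $A(u)$ at $s=1$. □

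*Proof of Theorem 3.* The implication i. ⇒ ii. follows from Theorem 2 and Remark 1. For ii. ⇒ iii., take $\Phi\equiv C\times I^5$.

For iii. ⇒ iv. we use the penalization of [12] and [2]. Let $\varphi=G_{(T,h)}$, with Lipschitz constant $L$ in the second variable, and let $P(z,w)=d(w,\Phi(z))$. By weak Mosco continuity, $P(\cdot,w)$ is weakly sequentially upper semicontinuous and $z\mapsto P(z,z)$ is weakly sequentially lower semicontinuous (see [12, Lemma 4.3]). Hence iii. provides $z$ such that

$$\varphi(z,w)+(L+1)\big(P(z,w)-P(z,z)\big)\ge0,\quad\forall w\in C\times I^5.$$

Choosing as $w$ a point of $\Phi(z)$ nearest to $z$, we get $P(z,z)=0$. Therefore $z$ solves $QVI((T,h),\Phi)$.

It remains to prove iv. ⇒ i. Put $f=G_T$ and $M=\sup|f|$. Suppose that some path $\gamma$, which we parametrize on $[0,1)$, carries no B-sequence. Then, whenever $s_n\to1$ and $\gamma(s_n)\rightharpoonup x$,

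$$\liminf_nf(\gamma(s_n),x)\ge0,\quad\text{and}\quad\limsup_nf(\gamma(s_n),y)>f(x,y)\ \text{ for some }y\in C.\tag{6}$$

We construct a problem as in iv. without solutions.

*Step 1: reductions.* Let $\{x_j\}$ be dense in the closed convex hull $C_1$ of the path. The map $J(y)=(f(x_j,y))_j$ from $C$ to $\mathbb R^{\mathbb N}$ is weakly continuous. Let $C_0$ be the closed convex hull of $C_1$ and of a countable subset of $C$ whose image is dense in $J(C)$. Then $C_0$ is separable, and $J(C_0)=J(C)$ by weak compactness. If $J(y)=J(y')$, then $f(\cdot,y)=f(\cdot,y')$ on $C_1$. So the point $y$ in (6) can be taken in $C_0$.

Let $\{q_i\}$ be dense in $C_0$, and define $\delta$ by (3). A sufficiently fine polygonal interpolant $\tilde\gamma$ of $\gamma$ satisfies $\delta(\tilde\gamma(s),\gamma(s))\to0$ as $s\to1$. It therefore satisfies (6), again with $y\in C_0$. We may thus assume that $\gamma$ is polygonal.

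*Step 2: recording the limits.* Take a sequence $\{x_i^*\}\subset X^*$ separating the points of $C_0$. Apply Proposition 3 to the functions $\langle x_i^*,\gamma(s)\rangle$ and $f(\gamma(s),q_i)$. We write the points of $I^4$ as $v=(u,s)$, and put

$$v_s=(\eta(s),s),\qquad Y=\overline{\{v_s:s<1\}},\qquad Y_1=Y\cap\{s=1\}.$$

The $x_i^*$ embed $C_0$, with its weak topology, as a compact subset of $\mathbb R^{\mathbb N}$, and the functions $f(x,\cdot)$ are equi-Lipschitz. Hence there are a weakly continuous map $\hat x:Y\to C_0$ and a function $k:Y\times C_0\to[-M,M]$ such that

$$\hat x(v_s)=\gamma(s),\qquad k(v_s,y)=-f(\gamma(s),y).$$

The function $k$ is continuous in $v$, and affine and uniformly Lipschitz in $y$. By (6),

$$k(v,\hat x(v))\le0\quad\text{for }v\in Y,\tag{7}$$

$$\inf_{y\in C_0}\{f(\hat x(v),y)+k(v,y)\}<0\quad\text{for }v\in Y_1.\tag{8}$$

*Step 3: a semicontinuous majorant.* The function $k$ need not be jointly weakly lower semicontinuous, so its epigraphs need not define a weakly Mosco continuous map. We replace it by a suitable majorant.

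For $N\ge1$ take a finite continuous partition of unity $\{\chi_{N,i}\}$ on $I^4$, with supports of diameter at most $1/N$. Let $v_{N,i}$ be a point of $Y$ nearest to the support of $\chi_{N,i}$, and set

$$k_N(v,y)=\sum_i\chi_{N,i}(v)\,k(v_{N,i},y).$$

Continuous affine functions on $C_0$ are weakly continuous, so $k_N$ is jointly weakly continuous on $I^4\times C_0$. If $\chi_{N,i}(v)>0$, then $|v-v_{N,i}|\le d(v,Y)+1/N$. Therefore

$$k_{N_n}(v_n,y)\to k(v,y)\quad\text{if }N_n\to\infty\text{ and }v_n\to v\in Y.\tag{9}$$

Let $b_N:I^4\to[0,M]$ be a continuous extension of the function $v\mapsto k_N(v,\hat x(v))^+$ on $Y$. By (7) and (9), $b_N(v)\to0$ for each $v\in Y$. On $I^4\times C_0$ define

$$p(v,y)=\sup_{N\ge1}\Big\{k_N(v,y)-b_N(v)-\frac1N-N\,d(v,Y)\Big\}.$$

This function is bounded, jointly weakly lower semicontinuous, and convex and uniformly Lipschitz in $y$. Letting $N\to\infty$, and using the definition of $b_N$, we get respectively

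$$p(v,y)\ge k(v,y)\quad\text{and}\quad p(v,\hat x(v))\le0,\qquad v\in Y,\ y\in C_0.\tag{10}$$

Moreover, $p(\cdot,y)$ is upper semicontinuous. Let $v_n\to v$, and let $N_n$ attain the supremum defining $p(v_n,y)$ up to $1/n$. Passing to subsequences, it suffices to consider two cases. If $N_n$ is constant, the conclusion follows from the continuity of that term. If $N_n\to\infty$, the boundedness of $p$ forces $v\in Y$, and (9) and (10) give $\limsup_np(v_n,y)\le k(v,y)\le p(v,y)$.

We also have

$$\inf_{y\in C_0}\{f(\hat x(v),y)+p(v,y)\}<0\quad\text{for }v\in Y_1.\tag{11}$$

To see this, put $x=\hat x(v)$. By (8) and (9) there are $y\in C_0$, $\varepsilon>0$ and $N_0$ such that $f(x,y)+k_N(v,y)\le-\varepsilon$ for $N\ge N_0$. For $y_\lambda=x+\lambda(y-x)$, with $\lambda\in I$, we have $k_N(v,y_\lambda)-b_N(v)\le\lambda k_N(v,y)$. Thus

$$f(x,y_\lambda)+p(v,y_\lambda)\le\max\{-\lambda\varepsilon,\ 2M\lambda-1/N_0\},$$

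which is negative for small $\lambda>0$.

*Step 4: the constraint map.* Let $\kappa:[0,1)\to C_0$ be a polygonal path starting at $\gamma(0)$ and visiting all the $q_i$. Put

$$K_s={\rm conv}\big(\gamma([0,s])\cup\kappa([0,s])\big)\quad(s<1),\qquad K_1=C_0.$$

For $s<1$ these are increasing polytopes, Hausdorff continuous in $s$, with dense union in $C_0$. Also $K_0=\{\gamma(0)\}$. Below, terms with the factor $1-s$ are read as $0$ at $s=1$.

For $v=(u,s)\in I^4$, set $\ell(v,y)=p(v,y)+(1-s)\|y-\gamma(s)\|$. Fix $R>\sup|\ell|$, and consider the nonempty closed convex sets

$$\Psi(v)=\{(y,q):y\in K_s,\ \ell(v,y)\le q\le R\}.$$

Let $v_n=(u_n,s_n)\to v$. Weak limits of points of $\Psi(v_n)$ belong to $\Psi(v)$, because $\ell$ is jointly weakly lower semicontinuous. Conversely, given $(y,q)\in\Psi(v)$, take $y_n\in K_{s_n}$ with $y_n\to y$. The points $(y_n,\max\{q,\ell(v_n,y_n)\})\in\Psi(v_n)$ converge to $(y,q)$, because $\ell$ is upper semicontinuous in $v$ and uniformly Lipschitz in $y$.

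Let $E=C\times[-R,R]\times I^4$ and $E_0=C_0\times[-R,R]\times I^4$, with points $z=(x,r,u,s)$. The set

$$\Gamma=\{(\hat x(v),0,v):v\in Y\}$$

is weakly compact. Let $\Lambda$ be the weak closure of the set of those $z\in E_0$ for which either $s=1$, or

$$s<1,\quad x\in K_s\setminus\{\gamma(s)\},\quad\langle T\gamma(s)-Tx,\,x-\gamma(s)\rangle\ge(1-s)\|x-\gamma(s)\|.\tag{12}$$

No point of $\Gamma$ with $s<1$ belongs to $\Lambda$. Otherwise there would be $s_n\to s$ and $x_n\rightharpoonup\gamma(s)$ satisfying (12). For some $s'<1$, all the points $x_n$ and $\gamma(s_n)$ lie in the polytope $K_{s'}$, so both sequences converge in norm to $\gamma(s)$. By demicontinuity, $T\gamma(s_n)-Tx_n\to0$ uniformly on the unit ball of the finite dimensional span of $K_{s'}$. This contradicts (12).

Let $\rho$ be a metric for the weak topology of $E_0$, and put $\theta(z)=\rho(z,\Lambda)-\rho(z,\Gamma)$ on $E_0$. By Tietze's theorem, extend $\theta$ to a weakly continuous function on $E$. Define

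$$\tau(z)=\min\{1,(s+\theta(z))^+\},$$

$$\Phi(z)=\Psi(u,s)\times\{su+(1-s)\eta(s)\}\times\{\tau(z)\}.$$

Then $\Phi:E\rightrightarrows E$ is weakly Mosco continuous.

*Step 5: there is no solution.* Suppose that $z=(x,r,u,s)\in\Phi(z)$ satisfies

$$f(x,y)+q-r\ge0,\quad\forall(y,q)\in\Psi(u,s).\tag{13}$$

Then $z\in E_0$ and $\tau(z)=s$. We distinguish two cases.

• $s<1$. Then $u=\eta(s)$. By (10), $(\gamma(s),0)\in\Psi(v_s)$, and

$$f(x,\gamma(s))\ge r\ge\ell(v_s,x)\ge-f(\gamma(s),x)+(1-s)\|x-\gamma(s)\|.$$

If $x=\gamma(s)$, then $r=0$ and $z\in\Gamma\setminus\Lambda$, so $\tau(z)>s$. If $x\ne\gamma(s)$, then $s>0$ and (12) holds. Hence $z\in\Lambda\setminus\Gamma$, so $\tau(z)<s$. Either conclusion is a contradiction.

• $s=1$. Then $z\in\Lambda$ and $\theta(z)\ge0$, so $z=(\hat x(v),0,v)$ for some $v\in Y_1$. Testing (13) with the points $(y,p(v,y))$, $y\in C_0$, contradicts (11).

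After an affine rescaling of $[-R,R]$ onto $I$, problem (13) is of the kind considered in iv., with $h=(2R,0,0,0,0)$. The proof is complete. □

**Remark 3.** The necessity part is proved only for single-valued operators, and we do not claim that five is the least possible number of additional unknowns.

## 5 Quasi variational inequalities without additional unknowns

We say that $T:C\to X^*$ has the *existence property on $C$* if $QVI(T-h,\Phi)$ is solvable for every $h\in X^*$ and every weakly Mosco continuous $\Phi:C\rightrightarrows C$. By Theorem 2, bounded, demicontinuous and pathwise B-pseudomonotone operators have this property. In the opposite direction, the following holds.

**Theorem 4.** Let $T:C\to X^*$ be bounded and demicontinuous. Suppose that some path $\gamma$ in $C$ satisfies

$$\gamma(t)\rightharpoonup x_0\quad\text{and}\quad\limsup_{t\to\infty}\langle T\gamma(t),\gamma(t)-x_0\rangle<0.\tag{14}$$

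Let $h\in X^*$ be such that $x_0$ does not solve $EP(G_{T-h})$. Then there is a weakly Mosco continuous $\Phi:C\rightrightarrows C$, whose values are (possibly degenerate) triangles, such that $QVI(T-h,\Phi)$ has no solution. In particular, $T$ does not have the existence property on $C$.

*Proof.* By (14), $\gamma(t)$ does not converge in norm. Hence $C$ is infinite dimensional, and functionals $h$ as in the statement exist. Put $f=G_{T-h}$, so that $\liminf_tf(\gamma(t),x_0)>0$. Choose $w\in C$ with $f(x_0,w)<0$, so close to $x_0$ that a tail of $\gamma$ lies in the relatively open set

$$U=\{x\in C:f(x,x_0)>0,\ f(x,w)>0\}.$$

Replace this tail by a polygonal path in $U$ that still converges weakly to $x_0$. Finite dimensional affine subspaces meet $C$ in nowhere dense subsets of $C$. So, moving the vertices $p_0,p_1,\dots$ slightly, we may assume that $x_0,w,p_0,p_1,\dots$ are affinely independent. We obtain an injective, weakly continuous $\gamma:I\to C$, polygonal on $[0,1)$, with $\gamma([0,1))\subset U$ and $\gamma(1)=x_0$. Set

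$$\Delta_s=\big\{\alpha x_0+\beta w+(1-\alpha-\beta)\gamma(s):\ \alpha,\beta\ge0,\ \alpha+\beta\le\min\{2s,1\}\big\}.$$

Thus $\Delta_0=\{\gamma(0)\}$, and $\Delta_1=[x_0,w]\subset\Delta_s$ for $s\ge1/2$. It follows that $x\mapsto\Delta_{\tau(x)}$ is weakly Mosco continuous for every weakly continuous $\tau:C\to I$. Consider

$$\Sigma=\{(x,s):s<1,\ x\in\Delta_s\setminus\{\gamma(s)\},\ f(x,y)\ge0\ \ \forall y\in\Delta_s\}.$$

We claim that $\Sigma\cap\{s\le s'\}$ is compact for every $s'<1$. This set is bounded and finite dimensional, so by continuity we need only exclude that $(x_n,s_n)\in\Sigma$ converges to a point $(\gamma(s),s)$ with $s<1$. In that case, since $\gamma(s)\in U$, for large $n$ the functional $Tx_n-h$ is positive at $x_0-\gamma(s_n)$ and at $w-\gamma(s_n)$. The vector $x_n-\gamma(s_n)$ is a nontrivial nonnegative combination of these two. Hence $f(x_n,\gamma(s_n))<0$, a contradiction.

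Let $C_0$ be the closed convex hull of $w$ and $\gamma(I)$, which is separable. On $C_0$ define

$$a(x)=\begin{cases}s,&x=\gamma(s),\\0,&x\notin\gamma(I),\end{cases}\qquad b(x)=\inf\big(\{s:(x,s)\in\Sigma\}\cup\{1\}\big).$$

The function $a$ is weakly upper semicontinuous, because the sets $\gamma([s,1])$ are weakly compact. By the claim, $b$ is weakly lower semicontinuous and positive.

By affine independence, a point $\gamma(s')$ with $s'<1$ lies in $\Delta_s$ only for $s=s'$. Likewise $x_0\in\Delta_s$ only for $s\ge1/2$, and then $w\in\Delta_s$, so $(x_0,s)\notin\Sigma$. Hence $b=1$ on $\gamma(I)$. Therefore $a<b$ on $C_0\setminus\{x_0\}$, and $a(x_0)=b(x_0)=1$.

Take $\tau$ as in Theorem 1 ii., extend it to a weakly continuous function $C\to I$, and put $\Phi(x)=\Delta_{\tau(x)}$. The point $x_0$ is not a solution, because $w\in\Phi(x_0)$. Any other solution $x$ lies in $C_0$ and satisfies $a(x)<s<b(x)$, where $s=\tau(x)$. The first inequality gives $x\ne\gamma(s)$. Then $(x,s)\in\Sigma$, which contradicts the second. □

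In particular, the operator of Example 1 has the existence property on the ball of radius $R$ if and only if $R\le\sqrt2$. The next example shows that Theorem 4 has no counterpart for fixed constraints.

**Example 3.** On $\ell^2$, let $T$ be the gradient of $F(x)=\sum_i\phi(x_i)$, where $\phi(t)=t^2(1-t)^2$. By Fatou's lemma $F$ is weakly sequentially lower semicontinuous. So every variational inequality for $T-h$ on a nonempty, bounded, closed and convex set is solved by a minimizer of $F-h$.

On the other hand, $t\phi'(t)$ equals $-9/64$ at $t=3/4$ and is at most $1/16$ on $[0,3/4]$. The polygonal path with vertices $\frac34(e_n+e_{n+1})$ converges weakly to $0$, and $\langle Tx,x\rangle\le-1/64$ along it. Hence $T$ does not have the existence property on the closed ball of radius $2$.

For linear operators we obtain a counterpart of the theorem of Ernst and Théra [11]. It holds in every Banach space but, unlike theirs, uses moving constraints.

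**Corollary 2.** A bounded linear operator $T:X\to X^*$ has the existence property on every nonempty, convex and weakly compact set if and only if it is B-pseudomonotone on every such set.

*Proof.* Only necessity needs a proof. If $w_n\rightharpoonup0$, then

$$G_T(x+w_n,y)=G_T(x,y)-\langle Tw_n,w_n\rangle+o(1).$$

So, if B-pseudomonotonicity fails, there are $w_n\rightharpoonup0$ and $c>0$ with $\langle Tw_n,w_n\rangle\le-c$. Passing to a subsequence, we may assume that $\langle Tw_n,w_{n+1}\rangle$ and $\langle Tw_{n+1},w_n\rangle$ tend to $0$. The polygonal path with vertices $w_n$ satisfies (14), with upper limit at most $-c/2$. Its closed convex hull is weakly compact by Krein's theorem, and Theorem 4 applies. □

For operators in divergence form, the relation between B-pseudomonotonicity and monotonicity in the gradient goes back to Boccardo and Dacorogna [3]. The usual oscillating test functions form a path, so monotonicity is forced by solvability alone.

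**Corollary 3.** Let $\Omega\subset\mathbb R^m$ be bounded and open, and $1<p<\infty$. Let $A:\Omega\times\mathbb R\times\mathbb R^m\to\mathbb R^m$ be continuous, with $|A(x,u,\xi)|\le c(1+|u|^{p-1}+|\xi|^{p-1})$. The operator

$$Tu=-\operatorname{div}A(x,u,\nabla u)$$

has the existence property on every closed ball of $W_0^{1,p}(\Omega)$ if and only if $A(x,u,\cdot)$ is monotone for all $(x,u)$.

*Proof.* The operator $T$ is continuous and bounded on balls. If $A(x,u,\cdot)$ is monotone, it is classical that $T$ is B-pseudomonotone (see [13, Chapter 2, Section 2]), and Theorem 2 applies.

Otherwise there are $u\in C_c^\infty(\Omega)$, $\nu\in\mathbb R^m\setminus\{0\}$ and a ball $B\Subset\Omega$ on which $(A(x,u,\nabla u+\nu)-A(x,u,\nabla u-\nu))\cdot\nu<0$. For a cut-off function $\chi\in C_c^\infty(B;I)$ sufficiently close to $1$ in $L^1(B)$,

$$J=\frac12\int_B\chi\,\big(A(x,u,\nabla u+\chi\nu)-A(x,u,\nabla u-\chi\nu)\big)\cdot\nu\,dx<0.$$

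Let $\omega(r)=d(r,\mathbb Z)$, and $\gamma(t)=u+t^{-1}\chi\,\omega(t\nu\cdot x)$ for $t\ge1$. By dominated convergence, $\gamma$ is a bounded path in $W_0^{1,p}(\Omega)$. As $t\to\infty$, it converges to $u$ uniformly and weakly, and

$$\nabla\gamma(t)=\nabla u+\chi\,\omega'(t\nu\cdot x)\,\nu+O(1/t).$$

The indicator functions of the two sets $\{\omega'(t\nu\cdot x)=\pm1\}$ converge weakly\* to $1/2$. Hence $\langle T\gamma(t),\gamma(t)-u\rangle\to J<0$, and Theorem 4 applies. □

We conclude with a result for general operators. Once several copies of $T$ may be coupled through the constraint, solvability forces $T$ to be arbitrarily close to the class of Brezis.

**Corollary 4.** Let $X$ be a Hilbert space, and let $T:C\to X$ be bounded and demicontinuous. Suppose that, for every $N$, the operator $(x^1,\dots,x^N)\mapsto(Tx^1,\dots,Tx^N)$ has the existence property on $C^N$. Then $T+\varepsilon\,{\rm Id}$ is B-pseudomonotone for every $\varepsilon>0$.

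*Proof.* Suppose that $x_n\rightharpoonup x$ and $\langle Tx_n,x_n-x\rangle\le-c<0$ for all $n$. Join $(x_n,\dots,x_n)$ to $(x_{n+1},\dots,x_{n+1})$ by moving one component at a time along a segment. The resulting path converges weakly to $(x,\dots,x)$, and the upper limit in (14) is at most $\sup|G_T|-(N-1)c$. For large $N$ this contradicts Theorem 4.

Thus $\liminf_n\langle Tx_n,x_n-x\rangle\ge0$ whenever $x_n\rightharpoonup x$. If in addition $\limsup_n\langle Tx_n+\varepsilon x_n,x_n-x\rangle\le0$, it follows that $x_n\to x$. The assertion then follows from the continuity of $G_{T+\varepsilon\,{\rm Id}}$. □
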